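# How Far Can Random Be Beaten? The Optimal Cost–Accuracy Law of Benchmark Compression via NestRand

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed benchmark is paid for twice: $R$ model–item scores are read to build it, and $k$ items are run for every later model. We determine the best accuracy these two budgets can buy. For bounded score matrices with normalized spectrum $a_1\ge a_2\ge\cdots$ and any $R\le k^2/\log k$, the minimax mean squared error is, up to universal constants,
$$\min\Big\{\sum\nolimits_j \frac{a_j}{k+n_j}\ :\ n_j\ge0,\ \sum\nolimits_j n_j\le R\Big\}.$$
The lower bound covers adaptive testing and arbitrary nonlinear score predictors. The upper bound is attained by NestRand, an unbiased weighted sum over a fixed subset, built from nested item pools and adaptively screened probe models. It needs no incoherence or Gaussian assumption, and its cost does not depend on the number of items or models. For power-law spectra we find a phase transition at $a_j\asymp j^{-2}$. We also prove that scoring random probes on a single pool, as BestRand does, is polynomially suboptimal.

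## 1 Introduction

Random sampling is a stubborn baseline for benchmark compression (Zhang et al., 2025). Methods that improve on it use the scores of earlier models, and collecting those scores has a price. Ling et al. (2026) measured this price by the number $R$ of scores read during construction. Their method, BestRand, scores a few probe models on a small pool, and its measured accuracy–cost curve beats those of methods that require full response records. Their experiments leave open where the best possible curve lies.

We answer this question. The optimal error is the value of an allocation problem. Each eigendirection of the score matrix receives the $k$ observations of the target model, and the directions share the $R$ construction observations.

The main difficulty is attaining this value, because the eigendirections are unknown. A direction may be carried by a rare family of models, by a small group of items, or by both, and every score read while looking for it counts toward $R$. NestRand uses a screening procedure that finds such directions within the budget.

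Related work appears in Appendix C. Our contributions are:

- **Theory.** We prove matching upper and lower bounds for every spectrum when $R\le k^2/\log k$. For power laws we cover all budgets, including the point at which further construction stops helping.
- **Method.** NestRand attains the bound. We also determine the optimal rates of single-pool probing and non-adaptive probing, and both are polynomially worse.

## 2 Theory-inspired Method: NestRand

**Preliminaries.** A model is a score vector $f\in[0,1]^N$, with full-benchmark score $\mu(f)=N^{-1}\sum_x f(x)$ and variance $\mathrm{Var}_N(f)$ over items. A *benchmark* is a number of items $N$ and a distribution $\mathcal D$ of models. A score matrix corresponds to the uniform distribution on its $M$ columns. For $P\subseteq[N]$, let $\bar g_P$ be the mean of $g$ on $P$, and let $\|g\|_P^2$ be the mean of $g^2$. Define
$$\tau_q=\min_U\ \mathbb E_{f\sim\mathcal D}\,\mathrm{dist}_{[N]}(f,U)^2,$$
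over subspaces $U$ that contain the constants and have dimension at most $q+1$. For a score matrix, $\tau_q=\sum_{j>q}\lambda_j$, where the $\lambda_j$ are the eigenvalues of the covariance matrix of the $M$ models divided by $M$.

A *profile* is a sequence $a_1\ge a_2\ge\dots\ge0$ with sum $1$. Put $T_q=\sum_{j>q}a_j$, and let $\mathcal B(a)$ be the class of benchmarks, of any size, with $\tau_q\le T_q$ for all $q\ge0$. Since $\tau_0\le1/4$, every nonconstant benchmark belongs to the class of its own normalized spectrum.

A *method with budgets $(k,R)$* has two stages, both of which may be randomized and adaptive.

1. **Construction.** It draws models from $\mathcal D$ and reads at most $R$ of their scores in total.
2. **Evaluation.** It reads at most $k$ scores of a fresh $f\sim\mathcal D$. It then outputs $\hat\mu$, which may be any function of everything it has seen.

Let $\mathrm{Risk}^*(k,R;a)$ be the infimum over methods of $\sup_{\mathcal B(a)}\mathbb E(\hat\mu-\mu(f))^2$. The central quantities are
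$$\Phi=\inf\Big\{\sum_j\frac{a_j}{k+n_j}: n_j\ge0,\ \sum_j n_j\le R\Big\},\qquad r=1+\frac Rk.$$
Note that $1/(k+R)\le\Phi\le1/k$. Random sampling has error at most $1/(4k)$.

### 2.1 How much accuracy can a construction budget buy?

**Theorem 1.** There is a universal $c>0$ such that, for every profile $a$ and all $k\ge1$ and $R\ge0$,
$$\mathrm{Risk}^*(k,R;a)\ \ge\ c\,\big(\Phi+T_{2k}/k\big).$$

**Why the budget must be shared.** Suppose a fraction $a_j$ of the models belong to family $j$, and different families are unrelated. A score read on one family says nothing about the others. If construction spends $n_j$ reads on family $j$, a target from that family is known through at most $k+n_j$ observations. The second term is a floor that remains even when construction is free.

### 2.2 How to build a method that reaches the limit

**The NestRand procedure.** The parameters are integers $\beta\ge4$, $J\ge1$, pool sizes $L_1\ge\dots\ge L_{J+1}$, and a search budget $b\ge2^{J+1}$. Put $K=800\beta^2$. Steps 2 and 3 are repeated for levels $j=1,\dots,J$.

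1. **Draw nested pools.** Let $P_0=[N]$, and let $P_{j+1}$ be a uniform subset of $P_j$ of size $\min(L_{j+1},N)$. Draw a uniform item $x_0$. Let $A_0f$ be the constant function $f(x_0)$, and let $V_0$ be the space of constants.
2. **Find probes.** Run $96\beta2^j$ independent search rounds, described below. Score each returned model on all of $P_j$. Let $V_j$ be the span, on $P_j$, of the constants and all probes found so far.
3. **Update the predictor.** Take a basis $v_1,\dots,v_d$ of $V_j$, orthonormal for $\|\cdot\|_{P_j}$, and put $\omega=d^{-1}\sum_lv_l^2$. Draw $m=2\beta d$ independent *core items* $x_t\in P_j$ with probabilities $\omega(x)/|P_j|$. On $P_j$, define
$$A_jf=A_{j-1}f+\sum_{l=1}^d\Big[\frac1m\sum_{t=1}^m\frac{(f-A_{j-1}f)(x_t)\,v_l(x_t)}{\omega(x_t)}\Big]v_l .$$
4. **Estimate.** Output
$$\hat\mu(f)=\bar f_{P_{J+1}}+\sum_{j=0}^J\Big(\overline{(A_jf)}_{P_j}-\overline{(A_jf)}_{P_{j+1}}\Big).$$

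The estimate is a linear function of the scores of $f$ on $P_{J+1}$, on $x_0$, and on the core items. Its weights are computed once.

**The search.** A *trial* at level $j$ draws $f\sim\mathcal D$ and a uniform threshold $z\in(0,1)$. If $z<1/b$, it accepts $f$. Otherwise, let $i_0=\min\{j-1,\lceil\log_2(8/z)\rceil\}$ and run the following test for $i=i_0,\dots,j-1$.

> Read the scores needed to compute $g=A_if$ on $P_j$, and let $g^\circ$ be $g$ clipped to $[0,1]$. Read $f$ on $\ell_i=\max\{2^i,\lceil8/z\rceil\}$ independent uniform items $y_t\in P_j$. Reject $f$ and stop if
> $$Z_i:=\|g-g^\circ\|_{P_j}^2+\frac1{\ell_i}\sum_t\big(f(y_t)-g^\circ(y_t)\big)^2<z.$$

A model that passes every test is accepted. A *round* returns the first model accepted in a sequence of independent trials. It starts no new trial once it has spent $Kb$ reads, so it may return nothing. Repeated reads are charged again.

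**Theorem 2.** There is a universal $C$ such that the following hold for all $k\ge2$ and $R\le k^2/\log k$.

(a) For every profile $a$, NestRand with suitable parameters meets the budgets $(k,R)$ and has mean squared error at most $C\Phi$ on $\mathcal B(a)$. Hence
$$\mathrm{Risk}^*(k,R;a)\asymp\Phi .$$

(b) With parameters depending only on $k$ and $R$, its error is at most $C\log(1+r)\,\Phi$ on $\mathcal B(a)$, for all profiles simultaneously.

(c) In both cases, every $f\in[0,1]^N$ satisfies $\mathbb E\hat\mu(f)=\mu(f)$ and $\mathrm{Var}\,\hat\mu(f)\le C\,\mathrm{Var}_N(f)/k$, whether or not it resembles $\mathcal D$.

When $r$ or $k$ is below a fixed constant, NestRand is understood to be plain random sampling.

**Why NestRand reaches the limit.** The first probes explain the strongest directions, so they are scored on the largest pools. Later probes explain weaker directions and need fewer items. Each new probe is drawn with probability at least proportional to what the earlier probes fail to explain. Measuring that residual in full for every candidate would exceed the budget. The search instead discards most candidates with cheap, coarse predictors, and pays for a fine predictor only on the survivors.

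## 3 Analysis

**(1) When is construction as valuable as evaluation?**

Taking $n_j\propto\sqrt{a_j}$ for $j\le q$ gives
$$\Phi\le\frac{(\sum_{j\le q}\sqrt{a_j})^2}{R}+\frac{T_q}{k}.$$
Suppose $\sum_j\sqrt{a_j}$ is bounded, which is a bound on the normalized trace norm of the score matrix. Then, in the range of Theorem 2, $k$ items are as accurate as a random sample of size $k+R$, up to a constant. Each construction read serves all future models at once.

**(2) What happens for power-law spectra?**

**Theorem 3.** Let $a_j\propto j^{-\alpha}$ with $\alpha>1$. For $k\ge2$ and $R\ge0$, with constants depending only on $\alpha$,
$$\mathrm{Risk}^*\asymp\begin{cases}k^{-1}\min(r,k)^{1-\alpha},&1<\alpha<2,\\[2pt] (kr)^{-1}\log^2(1+r)+k^{-2},&\alpha=2,\\[2pt] (kr)^{-1}+k^{-\alpha},&\alpha>2.\end{cases}$$
The one exception is $\alpha>2$ with $k^\alpha/\log^{\alpha-1}k<R<k^\alpha\log k$, where our upper bound is larger by a factor $O(\log k)$. For $\alpha\ne2$, the minimax mean absolute error is of the order of the square root of this rate, with the same exception.

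Construction therefore saturates near $R=k^{\max(2,\alpha)}$, up to logarithms, however large the benchmark is.

**(3) Is one pool enough?**

Call a method *non-adaptively probing* if its construction reads are chosen before any score is seen. Call it *single-pool* if, in addition, it scores a fixed number of probes on one common pool of fixed size. Both classes allow arbitrary subset selection and prediction afterwards. BestRand with random probes is single-pool.

**Theorem 4.** Let $a_j\propto j^{-\alpha}$ with $\alpha>1$, and let $R\le k^2$. Up to constants depending on $\alpha$, the minimax error is
$$k^{-1}r^{-(\alpha-1)/(2\alpha-1)}\ \text{ for single-pool methods},\qquad k^{-1}r^{-(\alpha-1)/\alpha}\ \text{ for non-adaptive probing}.$$

For $\alpha=2$, the budget needed to divide the error of random sampling by $G$ is as follows, within the ranges above.

| Probing | Construction budget |
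|---|---|
| Single pool | $kG^3$ |
| Non-adaptive | $kG^2$ |
| Adaptive (NestRand) | $kG\log^2G$ |

In the minimax sense, adaptive choice of probe models gives a polynomial gain. Adaptive choice of test items gives only a constant factor in the range of Theorem 2.

**(4) When is random almost enough?**

Ling et al. (2026) assume equal variances and a common correlation $\rho$. For $M\ge2$ models, the corresponding profile gives
$$\Phi\asymp\frac{\rho}{k+R}+\frac{1-\rho}{k+R/M}.$$
As $M\to\infty$, the best guaranteed gain over random sampling for this profile is of order $1/(1-\rho)$. A budget of order $k/(1-\rho)$ brings $\Phi$ to that limit.

## 4 Conclusion

The best trade-off among subset size, construction cost and accuracy is governed by one allocation problem over the spectrum of the score matrix. A fixed weighted subset attains it, using nested pools and probe models chosen for what earlier probes miss.

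## Appendix A: Limitations of NestRand

The results are theoretical. We report no experiments, and the constants are large and unoptimized. The lower bounds are worst-case over $\mathcal B(a)$, so an individual benchmark may be easier. For arbitrary profiles, the matching bounds require $R\le k^2/\log k$.

The gain over random sampling is an average over $\mathcal D$. For other models we prove only Theorem 2(c). The weights may be negative, and the search needs access to many candidate models, although it reads few scores from most of them.

## Appendix B: Full Proofs and Derivations

### B.1 Notation and basic conventions

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\beta$, and on $\alpha$ for power laws. Put $p=2^J$ and
$$t_j=T_{2^j-1},\qquad \bar t_j=\sum_{i\le j}\beta^{i-j}t_i,\qquad W=\sum_{i=0}^J\sqrt{2^it_i},\qquad e_j=\mathbb E\|f-A_jf\|_{P_j}^2 .$$
The last expectation is over the construction and an independent $f\sim\mathcal D$. Note that $t_0=1$, so $W\ge1$, and that $e_0=2\,\mathbb E\,\mathrm{Var}_N(f)\le1/2$.

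Given everything through level $i$, each later pool is a uniform subset of $P_i$. Also $\dim V_j\le192\beta2^j$, so computing $A_if$ requires at most $768\beta^22^i$ scores of $f$.

### B.2 Basic lemmas

**Lemma B.1.** Let $\theta$ be uniform on $[0,1]$, and let $Y\in\{0,1\}^N$ have conditionally independent Bernoulli$(\theta)$ entries. Suppose a procedure, using side information independent of $(\theta,Y)$, adaptively reads a random number $m\le N/2$ of distinct entries. Then its estimate satisfies $\mathbb E|\hat\mu-\mu(Y)|\gtrsim(\mathbb Em+3)^{-1/2}$.

**Proof.** Given a transcript containing $h$ ones, $\theta$ has law $\mathrm{Beta}(1+h,1+m-h)$. Its variance is $v/(m+3)$, where $v=\hat\theta(1-\hat\theta)$ and $\hat\theta$ is the posterior mean.

This density is log-concave. A log-concave density with standard deviation $s$ is at most $1/s$ (Lovász and Vempala, 2007, Lemma 5.5). Hence the posterior mean of $|\theta-y|$ is at least $s/4$ for every $y$.

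Given also $\theta$, the mean of $\mu(Y)$ is $(h+(N-m)\theta)/N$. Jensen's inequality and $m\le N/2$ therefore give
$$\mathbb E|\hat\mu-\mu(Y)|\ge\tfrac18\,\mathbb E\sqrt{v/(m+3)}.$$
Concavity gives $\mathbb Ev\ge\mathbb E\,\theta(1-\theta)=1/6$. The claim follows from Hölder's inequality:
$$\tfrac16\le\mathbb Ev^{1/3}\le\big(\mathbb E\sqrt{v/(m+3)}\big)^{2/3}(\mathbb Em+3)^{1/3}.\qquad\blacksquare$$

**Lemma B.2.** For every fixed $f$, the estimate $\hat\mu(f)$ is unbiased and
$$\mathbb E(\hat\mu(f)-\mu(f))^2\le\sum_{j=0}^J\frac{\mathbb E\|f-A_jf\|^2_{P_j}}{L_{j+1}}.$$
Terms with $L_{j+1}=L_j$ may be omitted.

**Proof.** With $g=f-A_jf$, put $D_j=\bar g_{P_j}-\bar g_{P_{j+1}}$. Telescoping gives $\mu(f)-\hat\mu(f)=\sum_jD_j$. Given everything through level $j$, the variable $D_j$ has mean zero and variance at most $\|g\|_{P_j}^2/L_{j+1}$. It vanishes if $P_{j+1}=P_j$. Martingale differences are orthogonal. $\blacksquare$

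**Lemma B.3.** For every fixed $f$, taking expectation over the core items of level $j$,
$$\mathbb E\|f-A_jf\|_{P_j}^2\le\mathrm{dist}_{P_j}(f,V_j)^2+\frac1{2\beta}\|f-A_{j-1}f\|_{P_j}^2 .$$

**Proof.** The weight $\omega$ is positive because $V_j$ contains the constants. Put $g=f-A_{j-1}f$. The brackets in Step 3 are unbiased for the coefficients of $g$ in the basis $(v_l)$. Their variances sum to at most
$$\frac1{m|P_j|}\sum_{x\in P_j}\frac{g(x)^2\sum_lv_l(x)^2}{\omega(x)}=\frac dm\|g\|^2_{P_j}.$$
Since $A_{j-1}f$ restricted to $P_j$ lies in $V_j$, the mean of $A_jf$ is the projection of $f$ onto $V_j$. Apply the Pythagorean theorem. $\blacksquare$

The next lemma adapts the argument of Deshpande et al. (2006).

**Lemma B.4.** Let $V\subseteq\mathbb R^P$ contain the constants, and put $\Delta(f)=\mathrm{dist}_P(f,V)^2$. Suppose each of $s$ independent, identically distributed rounds returns at most one model, with sub-probability density $\nu\ge\Delta/\Lambda$ relative to $\mathcal D$. Let $V'$ be spanned by $V$ and the returned models. Then for every subspace $U$ containing the constants, with $\dim U\le q+1$,
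$$\mathbb E\,\mathbb E_f\,\mathrm{dist}_P(f,V')^2\le\mathbb E_f\,\mathrm{dist}_P(f,U)^2+q\Lambda/s .$$

**Proof.** Let $g_f$ be the component of $f$ orthogonal to $V$. Write its singular value decomposition as $g_f=\sum_lc_l(f)y_l$. Here the $c_l$ are orthonormal in $L^2(\mathcal D)$, and the vectors $y_l=\mathbb E_f[c_l(f)g_f]$ are orthogonal with nonincreasing norms.

The projection of $U$ onto $V^\perp$ has dimension at most $q$. Hence $\sum_{l>q}\|y_l\|^2\le\mathbb E_f\,\mathrm{dist}_P(f,U)^2$.

Define $\hat y_l=s^{-1}\sum_tc_l(f_t)g_{f_t}/\nu(f_t)\in V'$, summing over the returned models. It is unbiased for $y_l$, because $g_f=0$ wherever $\nu(f)=0$. Moreover,
$$\mathbb E\|\hat y_l-y_l\|^2\le s^{-1}\,\mathbb E_f[c_l^2\Delta/\nu]\le\Lambda/s.$$
Approximating $g_f$ by $\sum_{l\le q}c_l(f)\hat y_l$ has mean squared error $\sum_{l\le q}\|\hat y_l-y_l\|^2+\sum_{l>q}\|y_l\|^2$. Take expectations. $\blacksquare$

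### B.3 Proof of Theorem 1

Fix a method, probabilities $\pi_j$, and an amplitude $A\le1$. Let $N=2(k+R)$. Draw independent copies $Y_j$ of the vector in Lemma B.1, and let $\mathcal D$ put mass $\pi_j$ on $AY_j$. Taking $U$ to be spanned by the constants and $Y_1,\dots,Y_q$ shows that every realization satisfies
$$\tau_q\le\tfrac14A^2\sum_{j>q}\pi_j.$$

We help the method by revealing the family label of every model. Let $n_j$ be the number of distinct entries of $Y_j$ read during construction, so that $\sum_jn_j\le R$. The target's label is independent of the construction. When it equals $j$, at most $n_j+k$ entries of $Y_j$ are read in total, and all other information is independent of $Y_j$ and its bias. Lemma B.1 gives
$$\mathbb E\big[\,|\hat\mu-\mu(f)|\ \big|\ \text{label }j\big]\gtrsim A\,(k+\mathbb En_j)^{-1/2}.\tag{1}$$

Choose $\pi_j=a_j$ and $A=1$, so that every realization lies in $\mathcal B(a)$. By (1) and Jensen's inequality,
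$$\mathbb E(\hat\mu-\mu(f))^2\gtrsim\sum_j\frac{a_j}{k+\mathbb En_j}\ge\Phi.\tag{2}$$
This is an average over the $Y_j$, so some realization satisfies the same bound.

For the floor, take $N=2k$ and let $\mathcal D$ be the law of $\sqrt{T_{2k}}\,Y$, with a fresh $\theta$ for every model. Then $\tau_q\le T_{2k}\le T_q$ for $q\le2k$, and $\tau_q=0$ for larger $q$. The construction is independent of the target, so Lemma B.1 gives
$$\mathbb E|\hat\mu-\mu(f)|\gtrsim\sqrt{T_{2k}/k}.\tag{3}$$
Together, (2) and (3) prove the theorem. $\blacksquare$

### B.4 Proof of Theorem 2

#### B.4.1 The search finds unexplained models cheaply

Fix level $j$, and condition on $P_j$ and all earlier levels. For $i<j$, put
$$\varepsilon_i(f)=\|f-A_if\|_{P_j}^2,\qquad \eta_i=\mathbb E_f\,\varepsilon_i(f),\qquad \Delta(f)=\mathrm{dist}_{P_j}(f,V_{j-1})^2 .$$
Since $A_if$ lies in $V_{j-1}$ on $P_j$, we have $\varepsilon_i\ge\Delta$.

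**Proposition B.5.** A round reads at most $18Kb$ scores. Its output has density $\nu\ge\Delta/\Lambda$ relative to $\mathcal D$, where
$$\Lambda=48\,\eta_{j-1}+\frac8b\Big(1+16\log b+12\sum_{i\le j-2}2^i\eta_i\Big).$$

**Proof.** Wherever $g\ne g^\circ$, the differences $f-g^\circ$ and $g^\circ-g$ do not have opposite signs. Also, $Z_i$ is a nonnegative constant plus an average of independent $[0,1]$ variables. Hence, given $f$ and $z$,
$$\varepsilon_i/2\le\mathbb EZ_i\le\varepsilon_i,\qquad \mathrm{Var}\,Z_i\le\mathbb EZ_i/\ell_i .$$

*Unexplained models are accepted.* Suppose $1/b\le z\le\Delta(f)/4$, so that $\mathbb EZ_i\ge2z$. Since $\ell_i\ge2^{i-i_0}\cdot8/z$, Chebyshev's inequality gives
$$\Pr(Z_i<z)\le\frac{4}{\ell_i\,\mathbb EZ_i}\le\frac2{\ell_iz}\le\frac{2^{i_0-i}}4 .$$
These probabilities sum to at most $1/2$. Thresholds below $1/b$ lead to acceptance outright. So the probability $h(f)$ of accepting $f$ is at least $\Delta(f)/8$.

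*Explained models are rejected.* For $\lambda\ge0$, we have $\mathbb Ee^{\lambda\ell_iZ_i}\le\exp(\ell_i\varepsilon_i(e^\lambda-1))$. This bound also covers the constant part of $Z_i$, since $\lambda\le e^\lambda-1$. For $z\ge e\varepsilon_i$, Chernoff's bound and $\ell_iz\ge8$ give
$$\Pr(Z_i\ge z)\le(e\varepsilon_i/z)^{\ell_iz}\le(e\varepsilon_i/z)^2.$$
Integrating over $z$ shows that test $i$ is run and passed with probability at most $2e\,\varepsilon_i(f)\le6\varepsilon_i(f)$. In particular, the acceptance probability $w=\mathbb E_fh(f)$ satisfies
$$w\le1/b+6\eta_{j-1}.$$

*Cost of a trial.* Both $2^{i_0}$ and $\ell_{i_0}$ are at most $16/z$, so the first test costs at most $16K/z$. A later test $i$ has $\ell_i=2^i$ and costs at most $K2^i$. It is run only if test $i-1$ was passed. The expected cost of a trial therefore satisfies
$$\kappa\le K\Big(16\log b+12\sum_{i\le j-2}2^i\eta_i\Big).$$
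No trial costs more than $16Kb+K2^j\le17Kb$, so no round costs more than $18Kb$.

*Output of a round.* The number $G$ of trials is a bounded stopping time, since each rejection costs at least one read. At most one trial is accepted, so Wald's identity shows that the output has density $\nu=(\mathbb EG)\,h$. A round ends either with an acceptance or with cost at least $Kb$. By Wald's identity and Markov's inequality,
$$1\le w\,\mathbb EG+\kappa\,\mathbb EG/(Kb).$$
Thus $\nu\ge\Delta/[8(w+\kappa/(Kb))]\ge\Delta/\Lambda$. $\blacksquare$

#### B.4.2 The prediction error follows the spectrum

**Proposition B.6.** On $\mathcal B(a)$, for $0\le j\le J$,
$$e_j\le\bar t_j+(W^2+\log b)/b .$$
The subset has at most $L_{J+1}+Kp$ items. The construction reads $\lesssim pb+\sum_{j=1}^J2^jL_j$ scores on every run.

**Proof.** The two budget statements follow from Section B.1 and Proposition B.5.

Apply Lemma B.4 with $q=2^j-1$ and $s=96\beta2^j$. For $U$, take the restriction to $P_j$ of a subspace attaining $\tau_q$. Since $P_j$ is marginally uniform,
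$$\mathbb E\,\mathbb E_f\,\mathrm{dist}_{P_j}(f,U)^2\le\tau_q\le t_j.$$
Since $P_j$ is a uniform subset of $P_i$ given level $i$, we have $\mathbb E\eta_i=e_i$. Put $H=\sum_{i\le J}2^ie_i$. Combining Lemma B.3, Lemma B.4 and Proposition B.5 gives
$$e_j\le t_j+\frac{e_{j-1}}{\beta}+\frac{1+16\log b+12\sum_{i\le j-2}2^ie_i}{12\beta b}\le t_j+\frac{e_{j-1}}\beta+\frac{2\log b+H}{4b}.$$
Here we used $\beta\ge4$ and $b\ge4$. The first inequality also shows inductively that $H$ is finite.

Unrolling the recursion from $e_0\le t_0$ yields $e_j\le\bar t_j+(2\log b+H)/(3b)$. Multiply by $2^j$ and sum, using $2^{J+1}\le b$ and
$$\sum_{j\le J}2^j\bar t_j\le2\sum_{i\le J}2^it_i\le2W^2.\tag{4}$$
This gives $H\le2W^2+(2\log b+H)/3$, that is, $H\le3W^2+\log b$. Substituting this bound proves the claim. $\blacksquare$

#### B.4.3 Choosing the pools

**Proposition B.7.** There is $c_\beta>0$ with the following property. Whenever $2\le p\le c_\beta\min(k,R/k)$, the parameters can be chosen to meet the budgets $(k,R)$, with $\sum_j1/L_j\lesssim1/k$ and
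$$\mathbb E(\hat\mu-\mu(f))^2\lesssim\frac{W^2}{R}+\frac{\bar t_J}{k}+\frac{p\log R}{kR}.\tag{5}$$

**Proof.** Let $u_j=\sqrt{2^j\bar t_j}$ and $u=\sum_{j\le J}u_j$. Since $\beta\ge4$, we have $u_j\le\sum_{i\le j}2^{(i-j)/2}\sqrt{2^it_i}$, so $u\le4W$.

Let $R_0$ be a small constant multiple of $R$. Set $b=\lfloor R_0/p\rfloor$, $L_{J+1}=\lfloor k/2\rfloor$, and
$$L_{j+1}=\Big\lceil k\,2^{(J-j)/2}+\frac{R_0u_j}{2^ju}\Big\rceil\qquad(0\le j<J).$$
These sizes are nonincreasing because $\bar t_j\le\frac54\bar t_{j-1}$. They also satisfy $\sum_j1/L_j\lesssim1/k$.

By Proposition B.6, the construction cost is $\lesssim R_0+kp$, and the subset has at most $k/2+Kp$ items. Choosing $R_0/R$ and then $c_\beta$ small enough meets both budgets and ensures $b\ge2p$.

Lemma B.2 and Proposition B.6 bound the error by a constant times
$$\frac{u^2}{R_0}+\frac{\bar t_J}k+\frac{W^2+\log b}{bk}.$$
Since $b\asymp R/p$ and $p\le k$, this gives (5). $\blacksquare$

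**Lemma B.8.** $W^2\lesssim(kp+R)\,\Phi$.

**Proof.** Fix a feasible allocation $(n_l)$ with objective value $F$, and put $S=\sum_{l\le p}\sqrt{a_l}$. Cauchy–Schwarz gives $S^2\le(kp+R)F$.

At most $p$ indices have $n_l>R/p$, and $a_l\le a_p$ for $l\ge p$. Hence $t_J\le(k+R/p)F+pa_p$. Since $p^2a_p\le S^2$, it follows that $pt_J\le2(kp+R)F$.

For $i<J$, the block sum $t_i-t_{i+1}$ is at most $2^ia_{2^i}$. Subadditivity of the square root and a geometric sum give
$$W\le4\Big(\sum_{i<J}2^i\sqrt{a_{2^i}}+\sqrt{pt_J}\Big)\le4\big(2S+\sqrt{pt_J}\big).$$
Square this and take the infimum over allocations. $\blacksquare$

#### B.4.4 Assembling the main result

Take $\beta=4$. If the value of $p$ chosen below is less than $2$, then $r$ is bounded. This includes the case of bounded $k$. Random sampling then suffices, because $\Phi\ge1/(kr)$.

For (a), let $p$ be the largest power of two that is at most $c_\beta R/(2k)$. Since $R\le2k^2$, Proposition B.7 applies, and $kp\asymp R$. By (4), $\bar t_J/k\le2W^2/(kp)\lesssim W^2/R$. The last term of (5) is $\lesssim(\log k)/k^2\le1/R\le W^2/R$. Lemma B.8 now bounds the error by a constant times $\Phi$.

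For (b), let $p$ be the largest power of two that is at most $cR/(k\log(1+r))$, with $c$ small. Set $b=k$, $L_{J+1}=\lfloor k/2\rfloor$, and $L_j=k2^{J+1-j}$ for $j\le J$. The cost is $\lesssim Jkp$, so both budgets are met. Lemma B.2, Proposition B.6, (4) and Lemma B.8 bound the error by a constant times
$$\frac{W^2}{kp}+\frac{\log k}{k^2}\lesssim\log(1+r)\,\Phi .$$

For (c), fix $f$. Since $V_j$ contains the constants, $\mathbb E\,\mathrm{dist}_{P_j}(f,V_j)^2\le\mathrm{Var}_N(f)$. Lemma B.3 then gives, by induction, $\mathbb E\|f-A_jf\|_{P_j}^2\le2\,\mathrm{Var}_N(f)$. Apply Lemma B.2 with $\sum_j1/L_j\lesssim1/k$. $\blacksquare$

### B.5 Proof of Theorem 3

**Lower bounds.** In Section B.3, take $q$ equally likely families and $A^2=T_{q-1}$. This benchmark lies in $\mathcal B(a)$. By (1) and convexity,
$$\mathbb E|\hat\mu-\mu(f)|\gtrsim\sqrt{T_{q-1}/(k+R/q)} .$$
Use $q=\lceil r\rceil$ when $\alpha<2$, and $q=1$ when $\alpha>2$. Together with (3), this proves the lower bounds for both losses when $\alpha\ne2$.

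For $\alpha=2$, Cauchy–Schwarz with $q=\lceil r\rceil$ gives
$$\Phi\ge\frac{(\sum_{j\le q}\sqrt{a_j})^2}{qk+R}\gtrsim\frac{\log^2(1+r)}{kr}.$$
Now apply Theorem 1.

**Upper bounds.** If $k$ or $r$ is bounded, random sampling suffices. Otherwise, take $\beta=\lceil2^{\alpha+1}\rceil$, so that $\bar t_J\asymp p^{1-\alpha}$. The quantity $W^2$ is of order $p^{2-\alpha}$, $\log^2p$ or $1$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Apply (5) as follows.

- For $\alpha<2$ and $R\le k^2$, take $p\asymp r$. The first two terms are of order $r^{1-\alpha}/k$. The last is $\lesssim(\log k)/k^2\lesssim k^{-\alpha}$.
- For $\alpha=2$ and $R\le k^2\log^2k$, take $p\asymp\min(k,r)$. The first two terms are within the claimed rate. The last is $\lesssim1/(kr)$ if $r\le\sqrt k$, and $\lesssim(\log k)/(kr)\lesssim\log^2(1+r)/(kr)$ otherwise.
- For $\alpha>2$ and $R\le k^\alpha\log k$, take $p\asymp\min(k,r^{1/(\alpha-1)})$. The bound is $\lesssim R^{-1}+k^{-\alpha}+p\log k/(kR)$. The last term is always $\lesssim(\log k)/R$, and it is $\lesssim1/R$ when $R\le k^\alpha/\log^{\alpha-1}k$.

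At the upper end of each range, the error is $\lesssim k^{-\alpha}$. For larger $R$, leave the extra budget unused. The bounds for absolute error follow from Jensen's inequality. $\blacksquare$

### B.6 Proof of Theorem 4

Put $\xi=(\alpha-1)/\alpha$ and $\gamma=\xi/(1+\xi)=(\alpha-1)/(2\alpha-1)$. For $0<x\le1$, the terms with $a_j\le x$ have total mass of order $x^\xi$.

**Lower bounds.** Use the benchmark behind (2). Under non-adaptive probing, $\mathbb En_j\le Ra_j$. The error is therefore
$$\gtrsim\sum_j\frac{a_j}{k+Ra_j}\ge\frac1{2k}\sum_{a_j\le1/r}a_j\gtrsim\frac{r^{-\xi}}k .$$

Now let a single-pool method score $s\ge1$ probes on $L$ items, with $sL\le R$. The case $s=0$ is covered by (2) with $R=0$. Apply Lemma B.1 conditionally on the probe labels. We always have $n_j\le L$, and $n_j=0$ when no probe has label $j$. The error is therefore
$$\gtrsim\max\Big\{\frac1{k+L},\ \frac1k\sum_ja_j(1-a_j)^s\Big\}\gtrsim\max\Big\{\frac1{k+L},\ \frac{s^{-\xi}}k\Big\}.$$
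Either $L\le kr^\gamma$ or $s\le r^{1-\gamma}$. Since $(1-\gamma)\xi=\gamma$, both cases give error $\gtrsim r^{-\gamma}/k$.

**Upper bounds.** As before, we may assume that $k$ and $r$ are large. Take $\beta=4$ and $L_{J+1}=\lfloor k/2\rfloor$, and replace the search at level $j$ by $2^j$ direct draws from $\mathcal D$. The construction reads are now non-adaptive.

Lemma B.4 applies with $\nu=\Lambda=1$. Together with Lemma B.3, it gives $e_j\le T_q+q2^{-j}+e_{j-1}/8$ for every $q$. Choosing $q=\lceil2^{j/\alpha}\rceil$ shows that $e_j\lesssim2^{-j\xi}$.

For nested pools, take $p\asymp r$ with a small constant, and $L_j=\lceil k2^{(J+1-j)(1+\xi)/2}\rceil$ for $j\le J$. Since $\xi<(1+\xi)/2<1$, the cost is $\lesssim kp$. Lemma B.2 gives error $\lesssim p^{-\xi}/k$.

For a single pool, take $L_1=\dots=L_J=\lceil kr^\gamma\rceil$ and $p\asymp r^{1-\gamma}$ with a small constant. The cost is at most $2pL_1\le R$. Only the terms $j=0$ and $j=J$ remain in Lemma B.2, so the error is $\lesssim1/L_1+p^{-\xi}/k\asymp r^{-\gamma}/k$.

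In both cases, $R\le k^2$ ensures that the subset has at most $k$ items. $\blacksquare$

## Appendix C: Related Work

### C.1 Benchmark Compression Methods

Anchor Points (Vivek et al., 2024) and tinyBenchmarks (Polo et al., 2024) select items from full response records. Zhang et al. (2025) show the strength of random subsets and propose a regression-corrected estimator that uses fully evaluated source models. Wu et al. (2026) combine historical records with adaptive item sampling.

The closest work is Ling et al. (2026), from which we take the cost measure and the idea of probing a pool. Their theory describes random sampling and an idealized selection rule under a Gaussian approximation. We know of no earlier minimax bounds for benchmark compression that account for construction cost.

### C.2 Multilevel Estimation

The telescoping estimator and its square-root allocation come from multilevel Monte Carlo (Heinrich, 1998; Giles, 2008) and multifidelity estimation (Peherstorfer et al., 2016). The allocation principle goes back to Neyman (1934). Boyaval and Lelièvre (2010) use earlier members of a parametric family as control variates. Step 3 follows the iterated projection scheme analyzed by Krieg (2019).

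Heinrich (2023) determines the complexity of estimating row means over $L_p$ balls and proves a polynomial advantage for adaptivity. That setting has one budget and no spectral structure.

### C.3 Low-Rank Approximation

Sampling columns in proportion to their residuals is due to Deshpande et al. (2006), whose algorithm computes the residuals from the whole matrix. Krishnamurthy and Singh (2014) use adaptive entry queries for matrices with incoherent columns. Our search shares the idea of early elimination with successive halving (Karnin et al., 2013). The new ingredient is Proposition B.5. It samples by residual size for arbitrary bounded scores, at a cost that Proposition B.6 charges to the spectrum.
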